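# How much evidence for a causal effect can main and validation data provide? An exact test and a matching lower bound for discrete data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Big main data that lack some confounders can reduce the asymptotic variance of a causal effect estimator from small validation data by an arbitrarily large factor. We determine how much of this gain can be turned into evidence against the hypothesis of no effect. The treatment and outcome are binary, and the confounders are discrete, with no known bound on the number of levels of the missing ones. We construct a test that is valid in finite samples under any selection of validation units based on the main data. Under simple random or Bernoulli selection, its log p-value is asymptotically optimal among valid tests, provided that the expected cell counts and the evidence grow fast enough. The optimal value is the maximum of an explicit concave function. Unlike the normal approximation, it has a ceiling: if all stratum odds ratios lie in $[1,\theta]$, each validated treated case is worth at most a factor $\theta$, whatever the size of the main data. Without other covariates, we obtain two further results. For a common odds ratio, the optimal value agrees with normal theory when the log odds ratio times the variance reduction factor is small. For a confounder that is in fact irrelevant, it equals the value under complete validation once the expected numbers of validated treated cases and untreated non-cases reach the expected excess of treated cases in the main data.

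*Keywords:* Bahadur efficiency; Causal inference; Exact test; Missing confounder; Two-phase sampling.

## 1 Introduction

Large databases can establish an association with great precision, but they often omit confounders. A common remedy is to measure these confounders on a small validation sample. We ask how strongly the two sources together can support a causal conclusion.

Yang and Ding (2020) compute an error-prone estimator, which ignores the missing confounders, on both sources. They use the difference of the two values to reduce the variance of a consistent estimator from the validation data. For odds ratios, related corrections go back to White (1982) and Breslow and Cain (1988), and Scott and Wild (1997) develop maximum likelihood estimation. The smallest asymptotic variance follows from Robins et al. (1994). Wang et al. (2009) and Qiu et al. (2026) develop this efficiency theory for causal effects.

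These results are first-order approximations at a fixed law, and they place no limit on the value of the main data. If the suspected confounder happens to be irrelevant, the asymptotic variance of the combined estimator does not involve the validation sample size at all. In the application of Yang and Ding (2020), the combined estimate is more than six standard errors from zero, although the validation data contain about six treated cases. Variance calculations cannot tell whether any valid procedure can deliver so much evidence.

In this article, we answer the question for a binary treatment, a binary outcome and discrete confounders, with no model for the missing confounders and no known bound on their number of levels. Theorem 1 gives an explicit test of no effect that is valid in finite samples. Theorem 2 expresses the distance from the true law to the null hypothesis as a maximum $K$ of a concave function over a box. Theorem 3 shows, under simple random or Bernoulli selection and stated growth conditions, that our p-value is $\exp[-\{1+o_P(1)\}K]$ and that no valid test does better on this scale. We then evaluate $K$. It confirms normal theory in one regime, falls arbitrarily far below it in another, and indicates which units to validate. The lower bounds apply also to confidence intervals for the average causal effect. The matching procedure is a test of no effect in any stratum.

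Several ingredients are classical. Hoeffding (1965) and Bahadur (1967) identify optimal exponents at fixed alternatives with infima of Kullback–Leibler divergences. Universal inference (Wasserman et al., 2020) gives finite-sample tests whenever one can maximize the null likelihood, which here has a latent class structure. Our statistic is an e-value in the sense of Vovk and Wang (2021) and Grünwald et al. (2024). It uses the conditional distributions of Birch (1964) and Zelen (1971) and the table moves of Diaconis and Sturmfels (1998). Our least favorable laws can hide mass on rare values, as in Bahadur and Savage (1956). To our knowledge, the new parts are the exact two-phase statistic, the solution of the divergence problem and its consequences. Our bounds also allow weak effects, growing numbers of strata and arbitrarily large main data.

We write $|v|$ for the sum of the entries of a nonnegative vector, $\langle\cdot,\cdot\rangle$ for the entrywise inner product, and $I(\cdot\,;\cdot)$ for mutual information. We set $0\log0=0$. All proofs are in the supplementary material at the end.

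## 2 Basic setup

### 2.1 Notation: two data sources as contingency tables

Let $A\in\{0,1\}$ be the treatment and $Y=Y(A)\in\{0,1\}$ the outcome. A unit with $Y=1$ is a *case*. The confounders are $X\in\{1,\ldots,J\}$ and $U\in\{1,2,\ldots\}$. There are $n_1$ independent units with common law $P$. The main data record $O=(A,X,Y)$ for all of them, and the validation data add $U$ for the units in a subset $\mathcal S_2$. For $o=(a,x,y)$, write $P(o,u)=Q(o)p(u\mid o)$.

**Assumption 1 (Selection).** The set $\mathcal S_2$ is chosen by a known rule that uses only $O_1,\ldots,O_{n_1}$ and independent randomization.

This suffices for validity. For optimality, we use the two designs of Yang and Ding (2020), which are special cases.

**Assumption 2 (Simple random or Bernoulli selection).** Either $\mathcal S_2$ is a simple random sample of size $n_2$, or units enter it independently with known probabilities $\pi(O_i)>0$. In the second case, $n_2$ denotes its expected size.

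Let $M_o$ count all units with $O=o$, let $N_{ou}$ count the validation units with $(O,U)=(o,u)$, and let $T_o=\sum_uN_{ou}$. The array $D=(M,N)$ consists of $4J+1$ *blocks*: the vector $M$ and the rows $N_{o\cdot}$. Bars denote expectations, so that
$$
\bar M_o=n_1Q(o),\qquad \bar N_{ou}=\bar T_o\,p(u\mid o),\qquad \bar T_o\le \bar M_o .
$$
When $J=1$, we label the cells $o$ by $ay\in\{11,10,01,00\}$.

### 2.2 Identification and the null hypothesis

A *stratum* is a value of $(X,U)$ with positive probability.

**Assumption 3 (Ignorability and positivity).** For $a=0,1$, $Y(a)$ is independent of $A$ given $(X,U)$. Every level of $X$ has positive probability, and within every stratum all four values of $(A,Y)$ have positive probability.

We impose Assumption 3 throughout. A law is *finite* if it has finitely many strata. Every finite law satisfies the overlap assumption of Yang and Ding (2020), with constants depending on the law.

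Put $s(o)=1$ if $a=y$ and $s(o)=-1$ otherwise. The causal odds ratio in a stratum and its error-prone counterpart are
$$
\theta_{xu}=\prod_{a,y}P(o,u)^{s(o)},\qquad \omega_x=\prod_{a,y}Q(o)^{s(o)}.
$$
Let $\beta_{xu}=\log\theta_{xu}$. The hypothesis of no effect is
$$
H_0:\ \theta_{xu}=1\text{ in every stratum}.
$$
A test has *level* $\alpha$ if it rejects with probability at most $\alpha$ under every finite law satisfying $H_0$.

Under $H_0$, the average causal effect $\tau=E\{Y(1)-Y(0)\}$ is zero. Thus an upper bound on the power of level $\alpha$ tests also bounds the probability that a confidence interval for $\tau$ excludes zero, if the interval has coverage at least $1-\alpha$ under all finite laws.

## 3 Methodology and main results

### 3.1 Review of the normal theory

Suppose that $J=1$ and that finitely many strata share a log odds ratio $\beta$. Let $\hat\beta_2$ be the inverse variance weighted average of the stratum log odds ratios in the validation data. Let $\hat\beta_{1,\mathrm{ep}}$ and $\hat\beta_{2,\mathrm{ep}}$ be the log odds ratios of the tables $M$ and $T$.

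Under simple random sampling, the adjusted and error-prone influence functions are $c_Us(O)/P(O,U)$ and $s(O)/Q(O)$, where the weights $c_u$ sum to one. Their covariance is $\sum_oQ(o)^{-1}$, which is also the variance of the second. The strategy of Yang and Ding (2020) therefore has optimal coefficient one and yields
$$
\hat\beta=\hat\beta_2-\hat\beta_{2,\mathrm{ep}}+\hat\beta_{1,\mathrm{ep}}. \tag{1}
$$
With $v_u=\sum_o\bar N_{ou}^{-1}$, the usual variances of $\hat\beta_2$ and $\hat\beta$ are
$$
\sigma_2^2=\Big(\sum_uv_u^{-1}\Big)^{-1},\qquad
\sigma^2=\sigma_2^2-\sum_o\bar T_o^{-1}+\sum_o\bar M_o^{-1}. \tag{2}
$$
The same correction is standard under outcome-dependent selection (White, 1982; Breslow and Cain, 1988). Normal theory predicts a log p-value of about $-\beta^2/(2\sigma^2)$.

### 3.2 An exact test

Take a treated case and an untreated non-case from the same validation stratum and exchange their treatments. Under $H_0$, this *switch* does not change the product of the probabilities $P(O_i,U_i)$. Our test rejects when switches can greatly increase the number of ways to arrange the data.

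Let $\xi=(\xi_{xu})$ give the numbers of switches, with negative values for reverse switches. Put $k_x(\xi)=\sum_u\xi_{xu}$. For $k=k(\xi)$, the switched array $D^\xi=(M^k,N^\xi)$ and its totals are
$$
M_o^k=M_o-s(o)k_x,\qquad N^\xi_{ou}=N_{ou}-s(o)\xi_{xu},\qquad T_o^k=T_o-s(o)k_x.
$$
For $k\in\mathbb Z^J$, define
$$
G(N)=\prod_o\frac{T_o!}{\prod_uN_{ou}!},\qquad
C_k=\sum_{\xi:\,k(\xi)=k}G(N^\xi),\qquad
B_k=\prod_o\frac{M_o!}{M_o^k!}.
$$
The sum is over integer $\xi$. We set $G$ and $B_k$ to zero when a count is negative, so the sum is finite. The basic statistic is
$$
W_k=B_k\,C_k/C_0. \tag{3}
$$

To detect effects that vary with $U$, let $\nu$ be the number of nonzero terms in $C_0$ and put $Z=C_0/\{\nu G(N)\}$. To avoid choosing $k$, put
$$
W=\frac{1+Z}{2}\sum_kw_kW_k,\qquad w_k=\prod_x\frac1{2(|k_x|+1)(|k_x|+2)},\qquad p^*=\min(1,1/W).
$$
The weights $w_k$ sum to at most one.

**Theorem 1.** Under Assumption 1 and $H_0$, $E(W_k)\le1$ for every fixed $k$, and $E(W)\le1$. Hence $P(W_k\ge1/\alpha)\le\alpha$ and $P(p^*\le\alpha)\le\alpha$ for all $\alpha\in(0,1)$.

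The theorem holds for all sample sizes, with empty cells, and with infinitely many levels of $U$.

**Example 1 (One switch).** Let $J=1$ and $T_{11}T_{00}>0$. Let $H(j)$ be the probability of $T_{11}-j$ treated cases when treatments are randomly permuted within validation strata. Then
$$
W_1=\frac{H(1)}{H(0)}\times\left\{\frac{T_{11}T_{00}}{(T_{10}+1)(T_{01}+1)}\right\}^{-1}\times\frac{M_{11}M_{00}}{(M_{10}+1)(M_{01}+1)}.
$$
The first factor estimates the adjusted odds ratio in the validation data. The other two use the small-sample odds ratio estimator of Jewell (1986). Thus $\log W_1$ is a version of (1), and $W_k$ plays the role of $\exp(k\hat\beta)$. Computing $W_k$ requires only a convolution of hypergeometric distributions.

**Example 2 (Validating two cells).** Let $J=1$, and validate only treated cases and untreated non-cases. For $0\le k\le\min(T_{11},T_{00})$, the ratio $C_k/C_0$ is the probability that random subsets of size $k$ from the two groups have the same histogram of $U$. These groups are informative because $H_0$ implies
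$$
\sum_u\{p(u\mid11)p(u\mid00)\}^{1/2}=\omega^{-1/2}\sum_u\{p(u\mid10)p(u\mid01)\}^{1/2}\le\omega^{-1/2}.
$$
To explain away a positive association, $U$ must distinguish the two groups. This condition is in the spirit of Cornfield et al. (1959).

### 3.3 The largest attainable evidence

For a nonnegative vector $v$, let $\eta(v)=\sum_iv_i\log(|v|/v_i)$. For a nonnegative real array, let
$$
\Phi(D)=\eta(M)+\sum_o\eta(N_{o\cdot}).
$$
For a finite law $P$, define
$$
K=\max_{\xi:\ \bar N^\xi\ge0}\big\{\Phi(\bar D^\xi)-\Phi(\bar D)\big\}, \tag{4}
$$
where $\xi$ is now real. The objective is concave, and the feasible set is a box with one coordinate per stratum.

**Theorem 2.** Let $P$ be finite and let Assumption 2 hold. Then $K$ is the infimum, over finite laws $P_0$ satisfying $H_0$, of the Kullback–Leibler divergence $E_P\log(dP/dP_0)$ for the observed data. If a maximizer in (4) lies in the interior of the box, the infimum is attained by a law with the same strata as $P$.

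The next theorem is our main result. Let $L$ be the number of strata of $P$, and let $\lambda$ be the smallest of the $4L$ expected counts $\bar N_{ou}$.

**Theorem 3.** Let $P$ be finite with $K>0$, and let Assumption 2 hold. For $0<\epsilon<1$, put
$$
\delta=16L\exp(-\epsilon^2\lambda/12)+\frac{8L}{\epsilon^2K}.
$$

(a) Every level $\alpha$ test has power at most $\delta+\alpha\exp\{(1+2\epsilon)K\}$ at $P$.

(b) With probability at least $1-\delta$ under $P$,
$$
-\log p^*\ge(1-3\epsilon)K-24L\log n_2.
$$

Consequently, along any sequence of laws and designs with $\lambda/\log(2L)\to\infty$ and $K/(L\log n_2)\to\infty$, we have $-\log p^*/K\to1$ in probability. Along such a sequence, tests of level $e^{-(1+c)K}$ have power tending to zero for every fixed $c>0$.

The main sample size enters these bounds only through $K$. The test does not use $L$, $\lambda$ or $K$. Without additional main data, $\bar M=\bar T$, and (4) reduces to the classical value $n_2I(A;Y\mid X,U)$.

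### 3.4 Comparison with the normal theory

The objective in (4) is a sum over the levels of $X$, so it suffices to evaluate it for $J=1$.

**Proposition 1.** Let $P$ be finite with $J=1$ and common log odds ratio $\beta>0$, and let Assumption 2 hold. With $\sigma_2^2$ and $\sigma^2$ from (2), put $r=\beta\sigma_2^2/\sigma^2$. Then
$$
\frac{\beta^2}{2\sigma^2(1+r)}\le K\le\beta\min(\bar T_{11},\bar T_{00}).
$$
If $r\le1/8$, then also $K\le\beta^2/\{2\sigma^2(1-4r)\}$, and (4) has an interior maximizer.

The quantity $r$ is the log odds ratio times the variance reduction factor. Under the growth conditions of Theorem 3, the exponent predicted for (1) is therefore attainable and optimal when $r\to0$. This remains true if the levels of $U$ are known.

For large $r$, the prediction can fail by any factor. If $U$ is independent of $(A,Y)$, then $\sigma^2=\sum_o\bar M_o^{-1}$. The predicted exponent grows linearly in $n_1$, whereas $K\le n_2\beta/2$.

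The ceiling also has a version with no remainder term.

**Proposition 2.** Let $P$ be finite with $1\le\theta_{xu}\le\theta$ in every stratum, and let Assumption 1 hold. For every level $\alpha$ test, every $n_1$ and every $m\ge0$,
$$
P\Big(\text{the test rejects and }\sum_{i\in\mathcal S_2}A_iY_i\le m\Big)\le\alpha\,\theta^m .
$$

The factor $\theta^m$ cannot be reduced. Let $J=1$, let $U$ be constant, and validate $m$ treated cases and $m$ untreated non-cases. Then $W_m=B_m\to\theta^m$ in probability as $n_1\to\infty$. The test based on $W_m$ has power tending to one at every level $\alpha>\theta^{-m}$.

**Remark 1.** The null laws behind Proposition 2 use two additional levels of $U$, which together consist almost entirely of treated cases. Prior knowledge that excludes such levels can allow more evidence. Proposition 5 below shows that a ceiling proportional to $n_2\log\theta$ persists in an example where $U$ is known to be binary.

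## 4 Extensions

### 4.1 Confidence limits for the causal odds ratio

Theorem 1 has a directional version that does not require a common effect.

**Proposition 3.** Under Assumption 1, suppose that $\theta_{xu}\le\theta$ in every stratum. For every fixed nonzero $k\ge0$, $E(W_k)\le\theta^{|k|}$. Hence $(\alpha W_k)^{1/|k|}$ is a lower confidence limit for $\sup_{x,u}\theta_{xu}$ with coverage at least $1-\alpha$.

If the stratum effects are assumed to share a sign, then $\tau\le0$ implies $\sup\theta_{xu}\le1$. Proposition 3 then gives an exact one-sided test for the average causal effect.

### 4.2 Design issue: which units to validate, and how many

Consider planning a study to confirm an association that is in fact unconfounded. Formula (2) gives no guidance, because $\sigma^2$ then does not depend on the validation design. In contrast, $K$ does.

**Proposition 4.** Let $P$ be finite with $J=1$, $U$ independent of $(A,Y)$ and odds ratio $\theta>1$. Let Assumption 2 hold. Put $d=n_1\operatorname{cov}(A,Y)$ and $k^*=\min(\bar T_{11},\bar T_{00},d)$. Then
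$$
K=\int_0^{k^*}\log\frac{(\bar M_{11}-j)(\bar M_{00}-j)}{(\bar M_{10}+j)(\bar M_{01}+j)}\,dj. \tag{5}
$$
In particular, $K$ equals its value $n_1I(A;Y)$ under complete validation if and only if $\min(\bar T_{11},\bar T_{00})\ge d$.

Here $d$ is the expected number of treated cases in the main data minus the number expected under independence. Beyond this threshold, further validation adds nothing to $K$.

For fixed $P$ and $n_2/n_1\to0$, formula (5) gives $K\sim\min(\bar T_{11},\bar T_{00})\log\theta$. By Theorem 3, the size of a simple random validation sample needed at level $\alpha\to0$ is then
$$
n_2\sim\frac{\log(1/\alpha)}{\min\{Q(11),Q(00)\}\log\theta}.
$$
Without main data, the denominator is $I(A;Y)$, which has order $(\log\theta)^2$ for weak effects and fixed margins. The main data thus replace a quadratic dependence on the inverse effect size by a linear one.

A Bernoulli design that splits almost all of its sample equally between treated cases and untreated non-cases needs only
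$$
n_2\sim 2\log(1/\alpha)/\log\theta. \tag{6}
$$
Neither sequential selection nor knowledge that $U$ is binary can improve (6) in general.

**Proposition 5.** In the setting of Proposition 4, let $U$ be uniform on two levels. Replace Assumption 2 by any rule that validates at most $n_2$ units, possibly using the values of $U$ already seen. There is a null law $P_0$ with the same $Q$ and the same two levels for which the following holds. For every $\epsilon>0$, any test that rejects with probability at most $\alpha$ under $P_0$ has power at most
$$
\alpha\,\theta^{(1+\epsilon)n_2/2}+\frac{4(\theta-1)}{\epsilon^2n_2(\log\theta)^2}.
$$

## 5 Application

We revisit the study of chronic obstructive pulmonary disease and herpes zoster in Yang and Ding (2020), using only their published summaries. Their combined regression estimate is $0.0155$ with standard error $0.0023$, which corresponds to a nominal p-value below $10^{-10}$. Their validation data contain $244$ treated subjects with outcome prevalence $2.5\%$, and hence six treated cases.

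Suppose that all stratum odds ratios lie between $1$ and $2$. By Proposition 2, the probability of having at most six treated cases and rejecting at level $10^{-4}$ is at most $0.0064$, for every valid test. This does not contradict their asymptotic theorems. It shows that the nominal significance depends on further restrictions, such as their working models or knowledge that smoking and alcohol consumption have no rare, strongly confounding level.

To illustrate the design results, ignore $X$ and suppose that $U$ is irrelevant. The published percentages give approximately
$$
(M_{11},M_{10},M_{01},M_{00})=(314,\ 8172,\ 747,\ 33197).
$$
Treating these as expected counts gives $d\approx102$. A random validation sample of their size, $1148$, has $K\approx4.4$. Validating all $42{,}430$ subjects gives $K\approx28$, and so does a design with about $102$ treated cases, $102$ untreated non-cases and a few others.

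The remainder in Theorem 3 is not small at these sizes, but we can evaluate the exact test directly on hypothetical data. Fix $k=80$ in advance and validate $100$ treated cases and $100$ untreated non-cases. Suppose that $U$ indicates smoking and that the two groups contain equally many smokers. By Example 2, $C_{80}/C_0$ is a sum of squares of at most $21$ probabilities that total one, so it is at least $1/21$. Since $\log B_{80}\approx27.1$, the exact p-value $1/W_{80}$ is below $10^{-10}$.

## 6 Discussion

The strategy of Yang and Ding (2020) has an exact counterpart in (3), and the resulting test $p^*$ reaches the limit (4) under the conditions of Theorem 3. The limit explains both why main data are valuable and why they cannot replace validation. They force a null explanation to involve real confounding, which the validation data must then be large enough to rule out.

Our optimality statement concerns log p-values. At a fixed level such as $0.05$, the use of Markov's inequality can make the test conservative. We have not found the optimal exponent for the weaker hypothesis $\tau=0$ when stratum effects can have opposite signs; for that problem, $K$ is an upper bound. For sparse strata, the test remains valid, but we do not prove optimality. Continuous confounders would call for further assumptions, as they do with complete data (Shah and Peters, 2020).

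## References

Bahadur, R. R. (1967). Rates of convergence of estimates and test statistics. *Ann. Math. Statist.* 38, 303–324.

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27, 1115–1122.

Birch, M. W. (1964). The detection of partial association, I: the 2×2 case. *J. R. Stat. Soc. B* 26, 313–324.

Breslow, N. E. and Cain, K. C. (1988). Logistic regression for two-stage case-control data. *Biometrika* 75, 11–20.

Cornfield, J., Haenszel, W., Hammond, E. C., Lilienfeld, A. M., Shimkin, M. B. and Wynder, E. L. (1959). Smoking and lung cancer: recent evidence and a discussion of some questions. *J. Natl. Cancer Inst.* 22, 173–203.

Diaconis, P. and Sturmfels, B. (1998). Algebraic algorithms for sampling from conditional distributions. *Ann. Statist.* 26, 363–397.

Grünwald, P., de Heide, R. and Koolen, W. (2024). Safe testing. *J. R. Stat. Soc. B* 86, 1091–1128.

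Hoeffding, W. (1965). Asymptotically optimal tests for multinomial distributions. *Ann. Math. Statist.* 36, 369–401.

Jewell, N. P. (1986). On the bias of commonly used measures of association for 2×2 tables. *Biometrics* 42, 351–358.

Keilson, J. and Gerber, H. (1971). Some results for discrete unimodality. *J. Amer. Statist. Assoc.* 66, 386–389.

Qiu, S., Gruber, S., Shaw, P. A., Williamson, B. D. and van der Laan, M. J. (2026). Efficient targeted maximum likelihood estimators for two-phase design problems. arXiv:2602.24131.

Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *J. Amer. Statist. Assoc.* 89, 846–866.

Scott, A. J. and Wild, C. J. (1997). Fitting regression models to case-control data by maximum likelihood. *Biometrika* 84, 57–71.

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* 48, 1514–1538.

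Vovk, V. and Wang, R. (2021). E-values: calibration, combination and applications. *Ann. Statist.* 49, 1736–1754.

Wang, W., Scharfstein, D., Tan, Z. and MacKenzie, E. J. (2009). Causal inference in outcome-dependent two-phase sampling designs. *J. R. Stat. Soc. B* 71, 947–969.

Wasserman, L., Ramdas, A. and Balakrishnan, S. (2020). Universal inference. *Proc. Natl. Acad. Sci.* 117, 16880–16890.

White, J. E. (1982). A two stage design for the study of the relationship between a rare exposure and a rare disease. *Amer. J. Epidemiol.* 115, 119–128.

Yang, S. and Ding, P. (2020). Combining multiple observational data sources to estimate causal effects. *J. Amer. Statist. Assoc.* 115, 1540–1554. arXiv:1801.00802.

Zelen, M. (1971). The analysis of several 2×2 contingency tables. *Biometrika* 58, 129–137.

# Supplementary material

## S1 Proof of Theorem 1

We first allow any law, because Section S7 needs this generality. Let $\mathcal F$ be generated by the main data and $\mathcal S_2$. Write $p^N=\prod p(u\mid o)^{N_{ou}}$ and $\omega^k=\prod_x\omega_x^{k_x}$.

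Given $\mathcal F$, the rows of $N$ are independent multinomials, with joint probability $f(N)=G(N)p^N$. The function $f$ sums to one over the tables with any prescribed nonnegative row totals. Since $\prod_{a,y}p(u\mid o)^{s(o)}=\theta_{xu}/\omega_x$,
$$
F_k(N):=\sum_{k(\xi)=k}f(N^\xi)=p^N\omega^kC_k^*,\qquad
C_k^*=\sum_{k(\xi)=k}G(N^\xi)\prod_{x,u}\theta_{xu}^{-\xi_{xu}}.
$$

Partition the tables with totals $T$ into the classes $\{N^\xi\ge0:k(\xi)=0\}$. The class of $N$ has probability $F_0(N)$, and $F_k$ is constant on it. Therefore $E(F_k/F_0\mid\mathcal F)$ is the sum of $F_k$ over classes. Distinct classes give disjoint sets $\{N^\xi\ge0:k(\xi)=k\}$, all with totals $T^k$. The sum is thus at most one, and
$$
E(C_k^*/C_0^*\mid\mathcal F)\le\omega^{-k}. \tag{S1}
$$
For the main data, summing over possible tables $m$ with $m^k\ge0$ gives
$$
E(B_k)=\sum_m n_1!\prod_o\frac{Q(o)^{m_o}}{m_o^k!}
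=\omega^k\sum_mn_1!\prod_o\frac{Q(o)^{m_o^k}}{m_o^k!}\le\omega^k. \tag{S2}
$$

Under $H_0$, $C_k^*=C_k$. Because $B_k$ is $\mathcal F$-measurable, (S1) and (S2) give $E(W_k)\le1$. Given $\mathcal F$ and its class, $N$ has probability $G(N)/C_0$, so $Z$ has conditional mean one. As $W_k$ is constant on classes, $E(ZW_k)=E(W_k)$. Hence $E(W)\le1$, and Markov's inequality completes the proof. ∎

## S2 Two lemmas

Fix a finite $P$ and suppose that Assumption 2 holds. Unless stated otherwise, arrays are indexed by the $4J$ main cells and the $4L$ validation cells of $P$. Let $\vartheta=(Q,p)$ be its array of probabilities, and define
$$
\Delta(D)=-\langle D,\log\vartheta\rangle-\Phi(D).
$$
The definition of a switch gives
$$
-\langle D^\xi-D,\log\vartheta\rangle=\sum_{x,u}\beta_{xu}\xi_{xu}. \tag{S3}
$$
Consequently, whenever $D$ and $D^\xi$ are nonnegative,
$$
\Phi(D^\xi)-\Phi(D)=\sum_{x,u}\beta_{xu}\xi_{xu}-\Delta(D^\xi)+\Delta(D). \tag{S4}
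$$

**Lemma S1.** Let $D'$ be a nonnegative array.

(a) If $\vartheta_0$ is positive and each of its blocks sums to at most one, then $-\langle D',\log\vartheta_0\rangle\ge\Phi(D')$.

(b) The function $\Delta$ is nonnegative, convex and homogeneous of degree one, and hence subadditive. Also $\Delta(\bar D)=0$.

(c) For every $c>0$, $\Delta(D')\le\sum(D'-c\bar D)^2/(c\bar D)$, where the sum is over entries.

*Proof.* Gibbs' inequality gives $\eta(v)=\inf_q\{-\langle v,\log q\rangle\}$ over positive $q$ with $|q|\le1$. For positive $v$, the infimum is attained at $v/|v|$. This proves (a) and (b).

For (c), take a block $v$ of $D'$, with corresponding blocks $q$ of $\vartheta$ and $z=|z|q$ of $c\bar D$. Then
$$
\sum_iv_i\log\frac{v_i}{|v|q_i}\le\sum_i\Big(v_i\log\frac{v_i}{z_i}-v_i+z_i\Big)\le\sum_i\frac{(v_i-z_i)^2}{z_i}.
$$
The first step adds $|v|\log(|v|/|z|)-|v|+|z|\ge0$. The second uses $\log t\le t-1$. Sum over blocks. ∎

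**Lemma S2.** A positive $2\times2$ table is the sum of two positive tables with odds ratio one.

*Proof.* Call the table $R$. Let $S$ have diagonal entries $1$ and off-diagonal entries $c>0$. For small $c$, $RS^{-1}$ is positive. Expanding $R=(RS^{-1})S$ as a sum of columns times rows gives two positive tables of rank one. ∎

## S3 Proof of Theorem 2

Let $\vartheta_0$ be the array of probabilities of $P_0$, restricted to the cells of $P$. The divergence is infinite unless $\vartheta_0$ is positive. In the positive case, the selection rule cancels from the likelihood ratio, whose logarithm is $\langle D,\log(\vartheta/\vartheta_0)\rangle$. The divergence is therefore
$$
-\langle\bar D,\log\vartheta_0\rangle-\Phi(\bar D).
$$
If $P_0$ satisfies $H_0$, then (S3) for $\vartheta_0$ and Lemma S1(a) give
$$
-\langle\bar D,\log\vartheta_0\rangle=-\langle\bar D^\xi,\log\vartheta_0\rangle\ge\Phi(\bar D^\xi)
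$$
for every feasible $\xi$. Hence the infimum is at least $K$.

For the converse, fix $c>0$. Form $D_c(\xi)$ from $\bar D^\xi$ by adding $c$ to every main entry and appending to every validation row a new level $*$ with entry $c$. Normalizing the blocks gives an array $\vartheta_{c,\xi}=(Q',p')$. Since $\partial\eta/\partial v_i=\log(|v|/v_i)$,
$$
\frac{\partial\Phi\{D_c(\xi)\}}{\partial\xi_{xu}}=\sum_{a,y}s(o)\log\{Q'(o)p'(u\mid o)\}. \tag{S5}
$$
All main entries and row totals are at least $c$. Thus (S5) tends to $+\infty$ at the lower endpoint of the range of $\xi_{xu}$ and to $-\infty$ at the upper endpoint. A maximizer $\xi_c$ of $\Phi\{D_c(\xi)\}$ is therefore interior, and (S5) vanishes there.

The resulting law $Q'p'$ has odds ratio one in every stratum of $P$. Split each stratum $(x,*)$ into two by Lemma S2. This gives a finite null law $P_0$ without changing the probabilities of the original cells. Moreover,
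$$
-\langle\bar D,\log\vartheta_0\rangle=-\langle\bar D^{\xi_c},\log\vartheta_0\rangle
\le-\langle D_c(\xi_c),\log\vartheta_{c,\xi_c}\rangle=\Phi\{D_c(\xi_c)\}.
$$
As $c\to0$, the right side tends to $\max_\xi\Phi(\bar D^\xi)$, because $\Phi$ is uniformly continuous on compact sets. Hence the infimum is at most $K$.

If (4) has an interior maximizer, the same argument applies with $c=0$ and no new level. ∎

## S4 Proof of Theorem 3

Let $\chi^2=\sum(D-\bar D)^2/\bar D$. Let $\mathcal G$ be the event that $\chi^2\le\epsilon^2K$ and every entry of $D$ differs from its mean by at most a fraction $\epsilon/2$.

The array has at most $8L$ entries, each binomial with mean at least $\lambda$. Thus $E(\chi^2)\le8L$. Chernoff's bound gives each entry a failure probability of at most $2\exp(-\epsilon^2\lambda/12)$. Hence $P(\mathcal G)\ge1-\delta$. We may assume $\delta<1$, which implies $\lambda\ge12/\epsilon^2$ and $n_2\ge4\lambda\ge48$.

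*Part (a).* Fix $K'>K$. By Theorem 2, there is a finite null law for which $\ell=\log(\vartheta/\vartheta_0)$ satisfies $\langle\bar D,\ell\rangle\le K'$. On $\mathcal G$, the array $D'=(1+\epsilon)\bar D-D$ is nonnegative. Lemma S1(a) and (c) give
$$
\langle D',\ell\rangle\ge-\Delta(D')\ge-\chi^2/\epsilon\ge-\epsilon K.
$$
The log likelihood ratio $\langle D,\ell\rangle$ is therefore at most $(1+\epsilon)K'+\epsilon K$ on $\mathcal G$. Changing measure on $\mathcal G$ bounds the power by $\delta+\alpha\exp\{(1+\epsilon)K'+\epsilon K\}$. Let $K'\downarrow K$.

*Part (b).* We work on $\mathcal G$. First, we find integer switches that increase $\Phi$ by nearly $K$.

Let $\xi^*$ maximize (4). Obtain $\xi_{xu}$ by rounding $(1-\epsilon)\xi^*_{xu}$ up if $\beta_{xu}\ge0$ and down otherwise. Then
$$
D^\xi=(1-\epsilon)\bar D^{\xi^*}+D',\qquad D'=\epsilon\bar D+(D-\bar D)+V,
$$
where $V$ is the change caused by rounding. Each validation entry of $V$ is at most one in absolute value. Each main entry is at most the number of strata at that level of $X$ in absolute value.

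It follows that $-\bar D/\lambda\le V\le\bar D/\lambda$ and that the absolute entries of $V$ sum to at most $8L$. Hence $D'\ge0$ and $\sum V^2/\bar D\le8L/\lambda$. By Lemma S1(c),
$$
\Delta(D')\le(2\chi^2+16L/\lambda)/\epsilon\le2\epsilon K+2L.
$$
Using (S4), the direction of rounding and subadditivity, we obtain
$$
\begin{aligned}
\Phi(D^\xi)-\Phi(D)&\ge(1-\epsilon)\Big\{\sum\beta_{xu}\xi^*_{xu}-\Delta(\bar D^{\xi^*})\Big\}-\Delta(D')\\
&\ge(1-3\epsilon)K-2L.
\end{aligned} \tag{S6}
$$

Second, we compare factorials with entropies. Let $n$ be the realized validation size, $b=1+\log(n+1)$ and $k=k(\xi)$. Since $N^\xi\ge0$, each $|k_x|\le n$.

Write $\log j!=j\log j-j+g(j)$. Then $g(0)=0$ and $0\le g(j+1)-g(j)\le1/(j+1)$. Thus $g$ increases by at most $b$ over any interval of at most $n$ steps. At most $2J$ entries of $M$ increase under the switches, so
$$
\log B_k\ge\eta(M^k)-\eta(M)-2Jb,\qquad
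\log G(N^\xi)\ge\sum_o\eta(N^\xi_{o\cdot})-4Lb.
$$
A multinomial probability is at most one, which gives $\log G(N)\le\sum_o\eta(N_{o\cdot})$. Also $\nu\le(n+1)^L$ and $-\log w_k\le2Jb$. Therefore
$$
\log W\ge\log\frac{w_kB_kG(N^\xi)}{2\nu G(N)}\ge\Phi(D^\xi)-\Phi(D)-10Lb.
$$
On $\mathcal G$, $n\le3n_2/2$, so $b\le2\log n_2$. Combining this with (S6) proves (b).

Finally, the growth conditions imply $K\to\infty$ and $\delta\to0$ for every fixed $\epsilon$. Part (a) with $2\epsilon<c$ gives the statement about power. Applying it to $p^*$, which is valid by Theorem 1, and using (b) gives $-\log p^*/K\to1$ in probability. ∎

## S5 Proof of Proposition 1

By (S4), $K=\max_k\{\beta k-\Psi(k)\}$, where
$$
\Psi(k)=\min\Big\{\Delta(\bar D^\xi):\ \bar N^\xi\ge0,\ \sum_u\xi_u=k\Big\}
$$
is convex and nonnegative. Feasibility requires $k\le\min(\bar T_{11},\bar T_{00})$. This proves the first upper bound.

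We next bound $\Delta$ by quadratics. For a positive block $v$ and $v'=v+jz$,
$$
-\frac{d^2}{dj^2}\eta(v+jz)=\sum_i\frac{z_i^2}{v_i'}-\frac{(\sum_iz_i)^2}{|v'|}
=\frac1{2|v'|}\sum_{i,l}\frac{(z_iv_l-z_lv_i)^2}{v_i'v_l'}. \tag{S7}
$$
Hence the second derivative of $j\mapsto\Delta(\bar D^{j\xi})$ at zero is
$$
q(\xi)=\sum_uv_u\xi_u^2-k^2\sum_o\bar T_o^{-1}+k^2\sum_o\bar M_o^{-1}\ge\sigma^2k^2.
$$
The inequality is Cauchy–Schwarz, with equality at $\xi_u=k\sigma_2^2/v_u$. Every block contributes a nonnegative amount in (S7), so $\sigma^2\ge\sum_o\bar M_o^{-1}>0$.

Suppose that a feasible $\xi$ changes each entry of $\bar N$ by at most a fraction $h$. The same then holds for $\bar T$ and $\bar M$. By (S7), the second derivative at $j\in[0,1)$ is at least $q(\xi)(1+jh)^{-3}$. If $h<1$, it is at most $q(\xi)(1-jh)^{-3}$. The function and its first derivative vanish at zero. Integrating twice gives
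$$
\frac{q(\xi)}{2(1+h)}\le\Delta(\bar D^\xi)\le\frac{q(\xi)}{2(1-h)}, \tag{S8}
$$
where the second inequality requires $h<1$.

Let $0\le k<\sigma_2^{-2}$. For $\xi_u=k\sigma_2^2/v_u$, we can take $h=k\sigma_2^2$, so
$$
\Psi(k)\le\frac{\sigma^2k^2}{2(1-k\sigma_2^2)}.
$$
The choice $k=\beta/(\sigma^2+\beta\sigma_2^2)$ proves the lower bound on $K$.

For the remaining bound, consider the minimizer defining $\Psi(k)$, with $k$ in the same range. It minimizes $\sum\bar N^\xi_{ou}\log\bar N_{ou}^\xi$ subject to $\sum\xi_u=k$. All tables $\bar N_{\cdot u}$ have the same odds ratio. The Lagrange conditions are therefore
$$
\int_0^{\xi_u}v_u(j)\,dj=\gamma\quad\text{for all }u,\qquad v_u(j)=\sum_o\{\bar N_{ou}-s(o)j\}^{-1}.
$$
Each integral increases to infinity as $\xi_u$ approaches $\min(\bar N_{11,u},\bar N_{00,u})$, which exceeds $1/v_u$. Since $k<\sum_u1/v_u$, the conditions have an interior solution with $\gamma\ge0$. Convexity makes it the minimizer.

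The derivative of $1/v_u(j)$ lies in $[-1,1]$. Integration gives
$$
1-e^{-\gamma}\le v_u\xi_u\le e^\gamma-1.
$$
Averaging the first inequality with weights $\sigma_2^2/v_u$ gives $k\sigma_2^2\ge1-e^{-\gamma}$. The second allows $1+h=e^\gamma$ in (S8). Thus
$$
\Psi(k)\ge\tfrac12\sigma^2k^2(1-k\sigma_2^2).
$$

If $r\le1/8$, put $k_0=4\beta/\sigma^2$. Then $k_0\sigma_2^2=4r\le1/2$ and $\Psi(k_0)\ge\beta k_0$. By concavity, $\beta k-\Psi(k)$ attains its maximum in $[0,k_0]$, where the minimizing $\xi$ is interior. On this interval,
$$
\beta k-\Psi(k)\le\beta k-\tfrac12\sigma^2k^2(1-4r)\le\frac{\beta^2}{2\sigma^2(1-4r)}.
$$
∎

## S6 Proof of Proposition 2

Fix $c\in(0,1)$. On the strata of $P$, set
$$
P_0(o,u)=(1-c)P(o,u)\theta_{xu}^{-ay}.
$$
These strata have odds ratio one. For each $x$, the remaining masses $Q(o)-\sum_uP_0(o,u)$ form a positive table. Assign it to two new levels of $U$ by Lemma S2.

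Then $P_0$ is a finite null law with the same $Q$. On data generated by $P$, the likelihood ratio is
$$
\prod_{i\in\mathcal S_2}(1-c)^{-1}\theta_{X_iU_i}^{A_iY_i}.
$$
This is at most $(1-c)^{-n_1}\theta^m$ on the event in the proposition. That event therefore has probability at most $\alpha(1-c)^{-n_1}\theta^m$. Let $c\to0$. ∎

## S7 Proof of Proposition 3

If $T^k$ has a negative entry, then $W_k=0$. Otherwise,
$$
C_k^*=\prod_oT_o^k!\ \prod_xH_x^*(k_x),
$$
where $H_x^*$ is the convolution, over observed $u$, of the sequences $h_{xu}(j)\theta_{xu}^{-j}$, and
$$
h_{xu}(j)=\prod_{a,y}\frac1{\{N_{ou}-s(o)j\}!}.
$$
Each sequence is log-concave, and its support is an interval containing zero. Convolution preserves these properties (Keilson and Gerber, 1971).

Single out one stratum. Write $h=h_{xu}$ and $c=1/\theta_{xu}$, and let $g$ be the convolution of the other sequences. Then $H_x^*(l)=H_c(l):=\sum_jh(j)c^jg(l-j)$. For $c'>c$ and $l\ge0$,
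$$
\begin{aligned}
&H_{c'}(l)H_c(0)-H_c(l)H_{c'}(0)\\
&\quad=\sum_{i<j}h(i)h(j)\{(c')^jc^i-(c')^ic^j\}\{g(l-j)g(-i)-g(l-i)g(-j)\}\ge0,
\end{aligned}
$$
by log-concavity of $g$. Thus $H_x^*(l)/H_x^*(0)$ is nonincreasing in each $\theta_{xu}$.

Raising the odds ratios to $\theta$ one at a time gives $C_k^*/C_0^*\ge\theta^{-|k|}C_k/C_0$. Now (S1) and (S2) give $E(W_k)\le\theta^{|k|}$. Markov's inequality gives the confidence limit. ∎

## S8 Proof of Proposition 4

The function $\eta$ is concave and homogeneous, and switches preserve stratum totals. Hence
$$
\sum_o\eta(\bar N_{o\cdot}^\xi)\le\eta\Big(\sum_o\bar N_{o\cdot}\Big)=\sum_o\eta(\bar N_{o\cdot}).
$$
The last equality holds because the rows of $\bar N$ are proportional. For any $k$ with $\bar T^k\ge0$, the choice $\xi_u=kP(U=u)$ is feasible and gives equality throughout. Therefore
$$
K=\max_{k:\,\bar T^k\ge0}\{\eta(\bar M^k)-\eta(\bar M)\}.
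$$
The derivative of the objective is the integrand in (5). It is strictly decreasing and vanishes at
$$
(\bar M_{11}\bar M_{00}-\bar M_{10}\bar M_{01})/n_1=d.
$$
This proves (5). The table $\bar M^d$ is the independence table with the margins of $\bar M$, so the objective equals $n_1I(A;Y)$ at $k=d$ and is smaller elsewhere. ∎

## S9 Proof of Proposition 5

Label the levels $u=\pm1$ and put $c=(1-1/\theta)^{1/2}$. Let $P_0$ have the same $Q$, with
$$
p_0(u\mid11)=\frac{1+cu}2,\qquad p_0(u\mid00)=\frac{1-cu}2,\qquad p_0(u\mid10)=p_0(u\mid01)=\frac12.
$$
Both stratum odds ratios equal $\theta(1-c^2)=1$.

The main data and the selection rule cancel from the likelihood ratio. A validated unit with $A\ne Y$ contributes zero to its logarithm. A unit with $A=Y$ contributes
$$
-\log(1\pm cU)=\tfrac12\log\theta\mp U\operatorname{artanh}c.
$$
Under $P$, each newly observed $U$ is a fair sign independent of the past. The log likelihood ratio is therefore at most $(n_2/2)\log\theta$ plus a mean-zero martingale with variance at most
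$$
n_2(\operatorname{artanh}c)^2\le n_2c^2/(1-c^2)=n_2(\theta-1).
$$
By Chebyshev's inequality, the likelihood ratio exceeds $\theta^{(1+\epsilon)n_2/2}$ with probability at most $4(\theta-1)/\{\epsilon^2n_2(\log\theta)^2\}$. Changing measure on the complementary event completes the proof. ∎
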